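\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lm}{L_{\max}}
\newcommand{\amin}{\alpha_{\min}}
\newcommand{\amax}{\alpha_{\max}}
\newcommand{\alow}{\alpha_{\mathrm{low}}}

\title{Optimal Linear Rates for Stochastic Line Searches with General Directions in Over-parametrized Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study stochastic line searches along general directions for finite sums that satisfy interpolation and the Polyak-\L ojasiewicz condition. Lapucci and Pucci proved a linear rate for these methods under a covariance assumption that cannot be checked, and their bound contracts only if the condition number $\kappa$ is below $4$. We remove both restrictions by adding a linear term to the sampled function, and we show that general directions may fail if the scheme is left unchanged. Every sequence of directions passing the usual gradient-related test then reaches relative accuracy $\epsilon$ with $\mathcal O(\sqrt\rho\,\kappa\log(1/\epsilon))$ evaluations, where $\rho\le\kappa$ is the strong growth constant. The worst-case dependence on $\kappa$ thus drops from the $\kappa^2$ known for stochastic gradient descent to $\kappa^{3/2}$, whatever the number of terms. Up to an additive cost independent of $\epsilon$, this rate is also attained without knowing any problem constant. Finally, we prove a matching lower bound for all randomized first-order algorithms.
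\end{abstract}

\section{Introduction}

We consider the minimization of a finite sum
\begin{equation}\label{eq:problem}
\min_{x\in\R^n} f(x)=\frac1N\sum_{i=1}^N f_i(x)
\end{equation}
of smooth, possibly nonconvex terms, with $N$ too large for exact gradients to be affordable. When \eqref{eq:problem} is the training problem of an over-parametrized model, it is common to assume interpolation, meaning that minimizers of $f$ minimize every term, together with the Polyak-\L ojasiewicz (PL) condition. Stochastic gradient descent (SGD) then converges linearly \cite{bassily,vbs}. Interpolation has also motivated choosing the step size by an Armijo search on the sampled function \cite{painless,galli23}.

Lapucci and Pucci \cite{lp} extended the analysis of these searches to general directions, with momentum, conjugate gradient and adaptive methods in mind. Their main theorem places two requirements on the directions. The first relates each direction to the current stochastic gradient and can be tested at run time. The second bounds a covariance; it cannot be tested, and they single it out for further study. The theorem also restricts the problem. Let $\kappa$ be the ratio of the smoothness constant of the terms to the PL constant. As we will see, their contraction factor is below one only if $\kappa<4$. For general $\kappa$, the best guarantee independent of $N$ that we know of is that of SGD with short steps, whose worst-case order is $\kappa^2\log(1/\epsilon)$.

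Here we remove the covariance assumption and the restriction on $\kappa$, and we improve the rate. We first find the noise threshold up to which the testable condition suffices for the original scheme. Above it, no step size rule can guarantee convergence. We then add a linear term to the sampled function, which requires one more mini-batch gradient per iteration and no exact gradient. With this term the testable condition is always sufficient, and the worst-case cost becomes $\mathcal O(\kappa^{3/2}\log(1/\epsilon))$. We also prove that no first-order algorithm can do better.

The paper proceeds as follows. Section~\ref{sec:prelim} discusses earlier work and describes the algorithmic framework, and Section~\ref{sec:setting} fixes the problem class. Section~\ref{sec:ls} deals with the line search. Section~\ref{sec:conv} contains the convergence results, including a variant that needs no problem constants. The lower bound is proved in Section~\ref{sec:lower}, and Section~\ref{sec:conc} concludes.

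\section{Preliminaries and Related Works}\label{sec:prelim}

We write $\Delta(x)=f(x)-\min f$ and call $x$ an \emph{$\epsilon$-solution} if $\Delta(x)\le\epsilon\Delta(x^0)$, where $x^0$ is the starting point and $0<\epsilon\le1/4$. An \emph{oracle call} returns $(f_i(x),\nabla f_i(x))$ for one index and one point. We denote by $L$ and $\Lm$ the smoothness constants of $f$ and of its terms, by $\mu$ the PL constant and by $\rho$ the strong growth constant (see Section~\ref{sec:setting}). Thus $\kappa=\Lm/\mu$.

SGD with a constant step finds an $\epsilon$-solution in expectation with $\mathcal O(\rho(L/\mu)\log(1/\epsilon))$ calls \cite{vbs}, and $\rho L/\mu$ can be of order $\kappa^2$. The recent high-probability analysis of Galli, Parletta and Paudice \cite[Th.~5.2]{galli26} has the same $\kappa^2$ dependence, and leaves open both its tightness and adaptation to unknown constants. The nonconvex line search results in \cite{painless,galli23}, and those for heavy-ball steps in \cite{zhang}, require an upper bound on the trial step. General directions are treated in \cite{lp,lp2}, and by Paquette and Scheinberg \cite{ps} under the assumption that the estimates are accurate with a prescribed probability. Line searches have also been combined with variance reduction, for instance in \cite{lsos}.

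Without interpolation, PAGE needs $\mathcal O((N+\sqrt N\kappa)\log(1/\epsilon))$ calls on PL sums \cite{page}. Following \cite{yue,bai}, Peng, Tang and Jia \cite{peng} proved the lower bound $\Omega(N+\sqrt N\kappa\log(1/\epsilon))$ for $\kappa\ge\sqrt N$. These lower bounds do not cover interpolating problems, whose complexity stays bounded as $N$ grows.

\medskip
We now describe our framework. Fix $\beta\in[0,1)$, $\gamma,\delta\in(0,1)$ and a batch size $b\ge1$, and let $a=1-\beta$. Mini-batches consist of uniform indices, drawn independently of each other and of the past. With the customary abuse of notation, $f_k$ is the average over the mini-batch of iteration $k$, and $g_k=\nabla f_k$. This mini-batch has size $\lceil b/a\rceil$ for $k=0$ and size $b$ afterwards. Iteration $k$ has four elements:
\begin{enumerate}[(a)]
\item the gradient estimate is $v_0=g_0(x^0)$ and, for $k\ge1$,
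\begin{equation}\label{eq:v}
v_k=g_k(x^k)+\beta\big(v_{k-1}-g_k(x^{k-1})\big);
\end{equation}
\item a direction $d_k$ is chosen, using any information available so far;
\item a function $\tilde f_k$ is selected, either $\tilde f_k=f_k$ (\emph{shared search}) or the average over a new mini-batch of size $b$ (\emph{fresh search}), and is corrected to
\[
m_k(x)=\tilde f_k(x)+\big(v_k-\nabla\tilde f_k(x^k)\big)^T(x-x^k);
\]
\item given a trial step $\alpha_0^k$, we set $x^{k+1}=x^k+\alpha_kd_k$, where $\alpha_k$ is the largest $\alpha\in\{\alpha_0^k\delta^j:j=0,1,\dots\}$ such that
\begin{equation}\label{eq:armijo}
m_k(x^k+\alpha d_k)\le m_k(x^k)+\gamma\alpha\,d_k^Tv_k .
\end{equation}
\end{enumerate}
Note that $\nabla m_k(x^k)=v_k$. With $\beta=0$ and a shared search we have $m_k=f_k$, which is exactly the scheme of \cite{lp}.

The recursion \eqref{eq:v} is the STORM estimator of Cutkosky and Orabona \cite{storm}, and our potential function has the form used in \cite{storm,page}. Prescribing the gradient of a surrogate through a linear term is a classical device in multilevel optimization \cite{nash}. The exponent $3/2$ is suggested by the online bound $\mathcal O((B+\sqrt B\kappa)\log(1/\epsilon))$ of \cite{page}, although there the variance is assumed uniformly bounded and $B$ grows like $1/\epsilon$.

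\section{The Class of Interpolating Problems}\label{sec:setting}

A function $h$ is $\ell$-smooth if its gradient is $\ell$-Lipschitz. If $h$ is also bounded below, the descent lemma at the point $x-\nabla h(x)/\ell$ gives
\begin{equation}\label{eq:self}
\|\nabla h(x)\|^2\le2\ell\,(h(x)-\inf h).
\end{equation}
The following hypotheses on the problem, which are those of \cite{lp}, hold throughout.

\begin{assumption}\label{ass:f}
Every $f_i$ is $\Lm$-smooth, and $f$ is $L$-smooth with $L\le\Lm$. The function $f$ has a minimizer, and each minimizer of $f$ minimizes every $f_i$. For all $x$, the PL condition and the strong growth condition (SGC) hold:
\[
2\mu\Delta(x)\le\|\nabla f(x)\|^2,\qquad \frac1N\sum_{i=1}^N\|\nabla f_i(x)\|^2\le\rho\|\nabla f(x)\|^2 .
\]
\end{assumption}

The SGC follows from the other requirements, since \eqref{eq:self} and interpolation give
\begin{equation}\label{eq:wgc}
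\frac1N\sum_{i=1}^N\|\nabla f_i(x)\|^2\le2\Lm\Delta(x)\le\kappa\|\nabla f(x)\|^2 .
\end{equation}
We therefore always take $1\le\rho\le\kappa$. In \cite{lp}, $\Lm$ and $\rho$ refer to the sampled functions. If these are mini-batch averages, it suffices to regard all such averages as the terms of \eqref{eq:problem}.

\section{Conditions for a Reliable Line Search}\label{sec:ls}

Our only requirement on the directions is the testable one, \cite[Assumption~4.1]{lp}, applied to $m_k$.

\begin{assumption}\label{ass:d}
There are $c_1\ge c_2>0$ such that, for all $k$,
\begin{equation}\label{eq:sgr}
\|d_k\|\le c_1\|v_k\|,\qquad d_k^Tv_k\le-c_2\|v_k\|^2 .
\end{equation}
The trial steps satisfy $\amin\le\alpha_0^k\le\amax$, where $0<\amin\le\delta\alow$ and $\alow=\frac{2c_2(1-\gamma)}{c_1^2\Lm}$.
\end{assumption}

The main theorem of \cite{lp} takes $\amin=\delta\alow$. The first lemma is \cite[Prop.~4.3]{lp} for the function $m_k$; we recall the argument because it is needed again below.

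\begin{lemma}\label{lem:step}
Under Assumption~\ref{ass:d}, $\amin\le\alpha_k\le\amax$, and each search makes at most $j^*=\max\{0,\lceil\log_{1/\delta}(\amax/\alow)\rceil\}$ backtracks.
\end{lemma}
\begin{proof}
By \eqref{eq:sgr}, $\|d_k\|^2\le-(c_1^2/c_2)d_k^Tv_k$. Hence, for any $\ell>0$,
\begin{equation}\label{eq:quad}
\alpha d_k^Tv_k+\frac\ell2\alpha^2\|d_k\|^2\le\gamma\alpha d_k^Tv_k\qquad\text{if }\ 0\le\alpha\le\frac{2c_2(1-\gamma)}{c_1^2\ell}.
\end{equation}
Since $m_k$ is $\Lm$-smooth, every $\alpha\le\alow$ satisfies \eqref{eq:armijo}. This bounds the number of backtracks and gives $\alpha_k\ge\min\{\alpha_0^k,\delta\alow\}\ge\amin$.
\end{proof}

An iteration thus costs at most $(j^*+4)b$ calls, with $\lceil b/a\rceil$ in place of $b$ for $k=0$. We next turn the decrease of $m_k$ into a decrease of $f$. Define
\[
p=\gamma c_2\amin,\qquad Q=\frac{c_1^2\,\amax}{\gamma^2c_2^2\,\amin}\ge1,\qquad\Lambda=c_1\amax\Lm .
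\]
Let $e_k=v_k-\nabla f(x^k)$, and put $E_k=\E\|e_k\|^2$, $V_k=\E\|v_k\|^2$ and $G_k=\E\|\nabla f(x^k)\|^2$. These are finite because, by induction, $x^k$ and $v_k$ are bounded for each $k$.

\begin{assumption}\label{ass:ls}
Either the search is fresh and $\amax$ is arbitrary, or the search is shared and $\amax\le\alow\Lm/L$.
\end{assumption}

\begin{lemma}\label{lem:descent}
Under Assumptions~\ref{ass:d} and~\ref{ass:ls},
\[
\E\Delta(x^{k+1})\le\E\Delta(x^k)-\frac p2V_k+pQ\Big(E_k+\frac{\Lambda^2}{4b}V_k\Big).
\]
\end{lemma}
\begin{proof}
We first find $Z\ge0$ with $\E Z^2\le\Lambda^2V_k/(4b)$ and
\begin{equation}\label{eq:path}
f(x^{k+1})-f(x^k)\le\alpha_k\big[\gamma d_k^Tv_k+(\|e_k\|+Z)\|d_k\|\big].
\end{equation}
For a shared search, \eqref{eq:path} holds with $Z=0$, by the descent lemma for $f$, the identity $\nabla f(x^k)=v_k-e_k$ and \eqref{eq:quad} with $\ell=L$.

For a fresh search, $\alpha_k$ depends on $\tilde f_k$, so we control the whole search segment. Let
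\[
r(t)=(\nabla f-\nabla\tilde f_k)(x^k+td_k)-(\nabla f-\nabla\tilde f_k)(x^k),\qquad Z^2=\frac12\int_0^{\amax}\frac{\|r(t)\|^2}{t}\,dt .
\]
Given $x^k$ and $d_k$, the vector $r(t)$ is an average of $b$ independent centered vectors, each with second moment at most $\Lm^2t^2\|d_k\|^2$. Integrating in $t$ and using \eqref{eq:sgr} gives the bound on $\E Z^2$. Moreover $(\nabla f-\nabla m_k)(x^k+td_k)=r(t)-e_k$, so
\[
f(x^{k+1})-f(x^k)=m_k(x^{k+1})-m_k(x^k)+\int_0^{\alpha_k}(r(t)-e_k)^Td_k\,dt .
\]
The Cauchy-Schwarz inequality for $\sqrt t$ and $\|r(t)\|/\sqrt t$ yields $\int_0^{\alpha_k}\|r(t)\|\,dt\le\alpha_kZ$. Together with \eqref{eq:armijo}, this proves \eqref{eq:path}.

By \eqref{eq:sgr} and Young's inequality, the bracket in \eqref{eq:path} is at most
\[
-\frac{\gamma c_2}2\|v_k\|^2+\frac{c_1^2}{\gamma c_2}\big(\|e_k\|^2+Z^2\big).
\]
We use $\alpha_k\ge\amin$ on the first term and $\alpha_k\le\amax$ on the second, and take expectations.
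\end{proof}

\section{Conditions for Global Linear Convergence}\label{sec:conv}

We begin with the original scheme: $\beta=0$, a shared search and, after relabeling the terms, $b=1$. Theorem~5.3 of \cite{lp} assumes in addition that $\mathrm{Cov}_k(d_k,g_k(x^k))\ge-c_3\mathrm{Var}_k(g_k(x^k))$, conditionally on $x^k$, for some $c_3>0$ with $\sigma=c_2-c_3(1-1/\rho)>0$. Its contraction factor is $\eta\amax$, where
\[
\eta=\frac{\Lm c_1^2}{2\gamma c_2}+\frac1{\delta\alow}-2\sigma\mu .
\]
Since $\amax\ge\delta\alow$ there, $\eta\amax<1$ forces $\Lm c_1^2<4\gamma c_2\sigma\mu$. As $\sigma\le c_2\le c_1$, this implies $\kappa<4$, however the parameters are tuned. The next result shows how far the original scheme can go without either restriction.

\begin{proposition}\label{prop:plain}
Consider the original scheme under Assumption~\ref{ass:d}.
\begin{enumerate}[(i)]
\item Let $\tau=\frac{c_1^2(\amin+\amax)}{2c_2}$ and $\omega=(1-c_1^2\amin\amax/\tau^2)^{1/2}$. If
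\[
\theta:=\tau(1-\omega\sqrt\rho)-\tfrac12L\rho c_1^2\amax^2>0,
\]
then $\E\Delta(x^k)\le(1-2\mu\theta)^k\Delta(x^0)$. If $\rho(1-c_2^2/c_1^2)<1$, every small enough constant trial step gives $\theta>0$, whatever $\kappa$ is.
\item If $\rho(1-c_2^2/c_1^2)>1$, there are a problem satisfying Assumption~\ref{ass:f} with this $\rho$, a starting point and a rule for $d_k$ satisfying \eqref{eq:sgr} such that $\Delta(x^k)\ge\Delta(x^0)>0$ for all $k$, all samples and all step sizes.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $g=g_k(x^k)=v_k$. For (i), expanding the square and using \eqref{eq:sgr} gives
\[
\|\alpha_kd_k+\tau g\|^2\le\big(c_1^2(\alpha_k-\amin)(\alpha_k-\amax)+\omega^2\tau^2\big)\|g\|^2\le\omega^2\tau^2\|g\|^2 .
\]
By unbiasedness and the SGC, $\E[\alpha_kd_k^T\nabla f(x^k)]\le-\tau(1-\omega\sqrt\rho)G_k$. The descent lemma then gives $\E\Delta(x^{k+1})\le\E\Delta(x^k)-\theta G_k$, and the PL condition gives the rate. If $\amin=\amax=\alpha$, then $\tau=c_1^2\alpha/c_2$ and $\omega^2=1-c_2^2/c_1^2$, which proves the last claim.

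For (ii), choose integers $1\le r<n$ with $1/\rho\le r/n\le1-c_2^2/c_1^2$. Take one term $\frac n{2r}\sum_{j\in S}x_j^2$ for each set $S$ of $r$ coordinates. Then $f(x)=\frac12\|x\|^2$, and Assumption~\ref{ass:f} holds with $\mu=1$ and $\Lm=\rho$, because $n/r\le\rho$. Let $u=(1,\dots,1)^T/\sqrt n$ and $\Pi=I-uu^T$. Since $g$ has at most $r$ nonzero entries, $(u^Tg)^2\le\frac rn\|g\|^2$, so $\|\Pi g\|\ge\frac{c_2}{c_1}\|g\|$. Hence $d_k=-c_1\|g\|\,\Pi g/\|\Pi g\|$, with $d_k=0$ if $g=0$, satisfies \eqref{eq:sgr}. From $x^0=u$ we get $u^Tx^k=1$, and thus $f(x^k)\ge\frac12=f(x^0)$ for all $k$.
\end{proof}

The covariance assumption therefore cannot just be deleted from the original scheme. A positive $\beta$ resolves the difficulty by reducing the error of the vector against which the directions are tested.

\begin{lemma}\label{lem:error}
Under Assumption~\ref{ass:d}, $E_0\le\frac{2a\Lm}b\Delta(x^0)$ and
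\[
E_{k+1}\le(1-a)E_k+\frac{2a^2\rho}bG_k+\frac{2\Lambda^2}bV_k .
\]
\end{lemma}
\begin{proof}
The bound on $E_0$ follows from \eqref{eq:wgc} and the size of the first mini-batch. With $\xi=g_{k+1}-\nabla f$, equation \eqref{eq:v} reads
\[
e_{k+1}=\beta e_k+a\,\xi(x^k)+\big(\xi(x^{k+1})-\xi(x^k)\big).
\]
Condition on iterations $0,\dots,k$. The last two terms are then centered, with second moments at most $a^2\rho\|\nabla f(x^k)\|^2/b$ and $\Lm^2\|x^{k+1}-x^k\|^2/b\le\Lambda^2\|v_k\|^2/b$. The claim follows from $\|y+z\|^2\le2\|y\|^2+2\|z\|^2$ and $\beta^2\le1-a$.
\end{proof}

We can now prove the main convergence result.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{ass:f}, \ref{ass:d} and~\ref{ass:ls} hold, and let
\begin{equation}\label{eq:b}
b\ge64\,Q\max\Big\{(1-\beta)\rho,\ \frac{\Lambda^2}{1-\beta}\Big\}.
\end{equation}
Then, for all $k$,
\[
\E\Delta(x^k)\le2\Big(1-\tfrac14\min\{\gamma c_2\amin\mu,\ 1-\beta\}\Big)^k\Delta(x^0).
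\]
\end{theorem}
\begin{proof}
Let $\Phi_k=\E\Delta(x^k)+\frac{2pQ}aE_k$. Lemmas~\ref{lem:descent} and~\ref{lem:error}, followed by \eqref{eq:b}, give
\begin{align*}
\Phi_{k+1}-\Phi_k&\le-p\Big(\frac12-\frac{Q\Lambda^2}{4b}-\frac{4Q\Lambda^2}{ab}\Big)V_k-pQE_k+\frac{4pQa\rho}bG_k\\
&\le-\frac{3p}8V_k-pQE_k+\frac p{16}G_k .
\end{align*}
We use $V_k\ge G_k/2-E_k$ and $Q\ge1$, and then the PL condition:
\[
\Phi_{k+1}-\Phi_k\le-\frac p8G_k-\frac{pQ}2E_k\le-\frac{p\mu}4\E\Delta(x^k)-\frac a4\cdot\frac{2pQ}aE_k\le-\frac{\min\{p\mu,a\}}4\Phi_k .
\]
The maximum in \eqref{eq:b} is at least the geometric mean $\Lambda\sqrt\rho$ of its entries, so $b\ge64Q\Lambda\ge64Qp\Lm$. By Lemma~\ref{lem:error}, $\Phi_0\le(1+4Qp\Lm/b)\Delta(x^0)\le2\Delta(x^0)$. Since $\E\Delta(x^k)\le\Phi_k$, the result follows.
\end{proof}

Condition \eqref{eq:b} can be met for every problem and every $c_1,c_2,\gamma,\delta$. In the rest of this section, constants hidden by $\mathcal O$ and $\Theta$ may depend on these four parameters, but not on the problem.

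\begin{corollary}\label{cor:cost}
Let Assumptions~\ref{ass:f}, \ref{ass:d} and~\ref{ass:ls} hold.
\begin{enumerate}[(i)]
\item \emph{(Long steps.)} Take $\amin=\delta\alow$, $a=\min\{1,\Lambda/\sqrt\rho\}$ and $b=\lceil64Q\Lambda\max\{\sqrt\rho,\Lambda\}\rceil$. Then
\[
\E\Delta(x^k)\le2\Big(1-\frac{\gamma(1-\gamma)\delta c_2^2}{2c_1^2\,\kappa}\Big)^k\Delta(x^0).
\]
If $\amax=\mathcal O(\alow)$, an $\epsilon$-solution in expectation costs $\mathcal O(\sqrt\rho\,\kappa\log(1/\epsilon))$ calls.
\item \emph{(Single samples.)} Take $b=1$ and $\amin=\amax=\alpha$, so that $Q=c_1^2/(\gamma c_2)^2$. Let $a$, and then $\alpha$, be the largest integer powers of two with
\[
a\le\frac1{64Q\rho},\qquad\alpha\le\min\Big\{\delta\alow,\frac{\sqrt a}{8\sqrt Q\,c_1\Lm}\Big\}.
\]
Then the contraction factor is $1-\Theta(1/(\sqrt\rho\,\kappa))$, and the same bound on the calls holds.
\end{enumerate}
\end{corollary}
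\begin{proof}
Both choices satisfy \eqref{eq:b}. In (i) we have $p\mu\le1$ and $p\mu\le\Lambda/\kappa\le\Lambda/\sqrt\rho$. Hence $p\mu\le a$, and $1-p\mu/4$ is the stated factor. If $\amax=\mathcal O(\alow)$, then $Q,\Lambda=\Theta(1)$ and $j^*=\mathcal O(1)$. The first iteration then costs $\mathcal O(\rho)$ calls and each later one $\mathcal O(\sqrt\rho)$. In (ii), $a=\Theta(1/\rho)$ and $p\mu=\Theta(1/(\sqrt\rho\,\kappa))$. The first iteration costs $\mathcal O(\rho)$ calls and each later one $\mathcal O(1)$. In both cases we conclude using $\rho\le\kappa$.
\end{proof}

\begin{remark}
Nothing is assumed about how $d_k$ depends on the samples drawn so far. If $c_2\le1\le c_1$, any momentum, conjugate gradient or Adam-type proposal can be tested against \eqref{eq:sgr} and replaced by $-v_k$ when it fails. All such restarted methods are covered.
\end{remark}

The choices in Corollary~\ref{cor:cost} involve $\rho$ and $\Lm$. The following procedure avoids them, without the multiplicative loss of a plain grid search. It works in rounds $r=1,2,\dots$. In round $r$, let $K=2^r$ and consider the $A=(2r+1)(r+1)$ \emph{configurations} $(\alpha,a)=(2^j,2^{-l})$ with integers $|j|\le r$ and $0\le l\le r$. A \emph{run} of a configuration executes the method for $K$ calls, with $b=1$, a shared search and trial step $\alpha$, and returns the last iterate. For $z=x^0$, and for each point $z$ returned by a run, we draw $K$ new indices and store the largest of the corresponding values $\|\nabla f_i(z)\|^2$ as $\phi(z)$.

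The round starts with $z=x^0$ and with score $0$ for every configuration. It then repeats the following $2A$ times, stopping early if $\phi(z)=0$:
\begin{enumerate}[(a)]
\item run a configuration of least score from $z$, obtaining $z'$;
\item reset its score to $\phi(z')/\phi(z)$ and, if this is below $1$, replace $z$ by $z'$.
\end{enumerate}
The final $z$ is the output $z_r$ of the round.

\begin{theorem}\label{th:free}
Let Assumption~\ref{ass:f} hold, let all directions satisfy \eqref{eq:sgr}, and let $\zeta\in(0,1)$. There is $K_0$, independent of $\epsilon$, $N$ and $n$, such that the following holds with probability at least $1-\zeta$. For every $\epsilon$, there is a round, completed within $K_0+\mathcal O(\sqrt\rho\,\kappa\log(1/\epsilon))$ calls in total, from which on all outputs are $\epsilon$-solutions.
\end{theorem}
\begin{proof}
Below, the meaning of ``large $r$'' depends only on $\Lm,\mu,\rho,c_1,c_2,\gamma,\delta$. For large $r$, the configuration of Corollary~\ref{cor:cost}(ii) is available; call it \emph{good}. Conditionally on the past, its runs satisfy $\E\Delta(z')\le2e^{-\lambda K}\Delta(z)$ for large $r$, with $\lambda=\Theta(1/(\sqrt\rho\,\kappa))$. By Markov's inequality, each of them satisfies
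\begin{equation}\label{eq:good}
\Delta(z')\le e^{-\lambda K/2}\Delta(z)
\end{equation}
except with probability at most $2e^{-\lambda K/2}$.

Each stored value satisfies
\begin{equation}\label{eq:monitor}
\tfrac\mu2\Delta(z)\le\phi(z)\le2\kappa\Lm\Delta(z)
\end{equation}
except with probability at most $e^{-K/(4\rho)}$. Indeed, the PL condition implies $\Delta(z)\ge\frac\mu2\|z-x^*\|^2$ for a nearest minimizer $x^*$ \cite[Th.~2 and its proof]{karimi}. As $\nabla f_i(x^*)=0$, the upper bound always holds. By the SGC and the Paley-Zygmund inequality, a uniform index satisfies $\|\nabla f_i(z)\|\ge\frac12\|\nabla f(z)\|$ with probability at least $1/(4\rho)$. One such index gives the lower bound.

Thus some instance of \eqref{eq:good} or \eqref{eq:monitor} fails in round $r$ with probability at most $4Ae^{-\lambda K/2}+(2A+1)e^{-K/(4\rho)}$, which is summable in $r$. Choose a large $r_0$ such that the sum over $r\ge r_0$ is at most $\zeta$ and $4\kappa^2\le e^{\lambda K/4}$ for $r\ge r_0$.

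In a round $r\ge r_0$ without failures, the score of the good configuration never exceeds $4\kappa^2e^{-\lambda K/2}\le e^{-\lambda K/4}$. A configuration that receives a score above $e^{-\lambda K/4}$ is therefore never run again in that round. So either the round stops with $\phi(z_r)=0$, or at least $A$ of its $2A$ runs score at most $e^{-\lambda K/4}$. Since $\phi(z)$ never increases, $\phi(z_r)\le e^{-\lambda AK/4}\phi(x^0)$, and \eqref{eq:monitor} gives
\[
\Delta(z_r)\le4\kappa^2e^{-\lambda AK/4}\Delta(x^0)\le e^{-\lambda AK/8}\Delta(x^0).
\]
The first $r$ rounds cost at most $10AK$ calls, and $AK$ grows by a factor of at most $5$ per round. The first $r\ge r_0$ with $\lambda AK\ge8\log(1/\epsilon)$ therefore has the required property, with $K_0$ equal to the value of $10AK$ in round $r_0$.
\end{proof}

\section{Optimality of the Rate}\label{sec:lower}

We now allow any randomized algorithm that chooses the index and the point of each call from the previous answers and returns an arbitrary point.

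Our hard function is a chain in the sense of Carmon et al.\ \cite{carmon}, with geometric scales as in \cite{yue,peng}. The closest construction is that of Peng, Tang and Jia \cite{peng}. Like theirs, ours spreads each hidden direction over many terms, verifies the PL condition at the first gate that is not fully open, and compares the true run with a truncated one. The new difficulty is that every term must be globally minimized at the solution, even though it differs from $f$ by a large perturbation. We achieve this by switching off the perturbation of a link unless a long window of later links is still unsolved, so that their cost dominates it. A related cutoff is used in \cite{arjevani} to obtain mean-squared smoothness.

Fix a nonincreasing $C^\infty$ function $\chi$ with $\chi=1$ on $(-\infty,0]$, $\chi=0$ on $[1,\infty)$ and $|\chi'|\le2$. The letter $C$ denotes constants that depend only on $\chi$, and derivatives are measured in operator norm. Take integers $1\le M\le N$, $T\ge4$, $H\ge1$ and $D\ge2$. Let $J=H+T$ and $w_j=(1-1/T)^{(j-1)/2}$, so that
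\begin{equation}\label{eq:w}
\sum_{j\ge t}w_j^2\le Tw_t^2,\qquad w_j^2\le4w_l^2\quad\text{for }l\le j+T .
\end{equation}
The variable is $x=(x_1,\dots,x_J)$ with blocks $x_j\in\R^{MD}$, and we write $y_j=x_j/w_j$.

Let $\mathbf e_{h,\ell}$, for $h\le M$ and $\ell\le D$, be the standard basis of $\R^{MD}$. Split the $N$ indices into $M$ classes of sizes $N_h\ge N/(2M)$. An instance is specified by \emph{labels} $\ell_{jh}\in\{1,\dots,D\}$, for $j\le J$ and $h\le M$. They define
\[
u_j=\frac1{\sqrt M}\sum_{h=1}^M\mathbf e_{h,\ell_{jh}},\qquad z_{ij}=\frac N{N_h\sqrt M}\,\mathbf e_{h,\ell_{jh}}\quad\text{for $i$ in class $h$}.
\]
Then $\|u_j\|=1$, $\|z_{ij}\|\le2\sqrt M$ and $\frac1N\sum_iz_{ij}=u_j$. Next, let
\[
\psi(y)=\chi\Big(\frac{\|y\|}4-1\Big)y,\qquad s_0=1,\qquad s_j=\chi\Big(\frac{16\|y_j-u_j\|^2-1}3\Big).
\]
We have $\psi(y)=y$ for $\|y\|\le4$, $\|\psi(y)\|\le\min\{8,\|y\|\}$ and $\|\psi'(y)\|\le1+\|y\|/2$. The \emph{gate} $s_j$ equals $1$ if $\|y_j-u_j\|\le\frac14$ and $0$ if $\|y_j-u_j\|\ge\frac12$. The first two derivatives of $\psi$, and of $s_j$ as a function of $y_j$, are bounded by $C$ in every dimension.

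For $j\le H$, define the window $W_j=\{j,\dots,j+T-1\}$ and $S_j=\sum_{l\in W_j}s_l$. With $U_j(y)=\frac12\|y\|^2+\frac12-u_j^T\psi(y)$, the instance is
\begin{align}
f&=\sum_{j=1}^Jw_j^2F_j,&F_j&=U_j(y_j)+(1-s_{j-1})\big(8+u_j^T\psi(y_j)\big),\label{eq:hardf}\\
f_i&=f-R_i,&R_i&=\sum_{j=1}^Hw_j^2\,s_{j-1}\,\chi(S_j)\,(z_{ij}-u_j)^T\psi(y_j).\label{eq:hardfi}
\end{align}
The $R_i$ sum to zero, so $f$ is the average of the $f_i$.

\begin{lemma}\label{lem:mean}
The function $f$ is $C$-smooth, vanishes exactly at $x^*=(w_ju_j)_{j\le J}$, and satisfies
\[
\frac1{32}\sum_{l:\,s_l<1}w_l^2\le f(x)\le CT\|\nabla f(x)\|^2 .
\]
\end{lemma}
\begin{proof}
Each $F_j$ depends only on $(y_{j-1},y_j)$ and has Hessian bounded by $C$ in these variables. As $w_j\le w_{j-1}$, $f$ is $C$-smooth in $x$.

The second summand of $F_j$ is nonnegative. Moreover $U_j(y)=\frac12\|y-u_j\|^2$ if $\|y\|\le4$, and $U_j(y)\ge\frac12(\|y\|-1)^2\ge\frac92$ otherwise. This identifies the zero of $f$. It also gives the first inequality, since $s_l<1$ implies $\|y_l-u_l\|>\frac14$.

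For the second inequality, write $\nabla_{x_j}f=w_jP_j$. Differentiation gives
\[
P_j=y_j-s_{j-1}\psi'(y_j)^Tu_j-\nu_j\nabla_{y_j}s_j,
\]
where $\nu_j=(1-1/T)(8+u_{j+1}^T\psi(y_{j+1}))\in[0,16]$ for $j<J$ and $\nu_J=0$. Thus $\|P_j-y_j\|\le C$, and so $F_j\le\|P_j\|^2+C$ for all $j$.

Let $t$ be the first index with $s_t<1$, or $t=J+1$ if there is none. For $j<t$ we have $s_{j-1}=s_j=1$, so $\nabla s_j=0$ and $\|y_j\|<4$. Hence $P_j=y_j-u_j$ and $F_j=\frac12\|P_j\|^2$. This settles the case $t=J+1$. Otherwise, \eqref{eq:w} gives
\[
f(x)\le\|\nabla f(x)\|^2+CTw_t^2,
\]
and it remains to show that $\|P_t\|\ge\frac14$. Recall that $s_{t-1}=1$. If $\|y_t\|\le4$, then $P_t=y_t-u_t-\nu_t\nabla s_t$, where $-\nabla s_t$ is a nonnegative multiple of $y_t-u_t$. So $\|P_t\|\ge\|y_t-u_t\|>\frac14$. If $\|y_t\|>4$, then $\nabla s_t=0$ and $\|P_t\|\ge\|y_t\|/2-1>1$.
\end{proof}

The next lemma is the step that yields interpolation and the SGC.

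\begin{lemma}\label{lem:pert}
For all $i$ and $x$,
\[
|R_i(x)|\le\frac{C\sqrt M}Tf(x),\qquad\|\nabla^2R_i(x)\|\le C\sqrt M,\qquad\|\nabla R_i(x)\|\le C\sqrt M\,\|\nabla f(x)\| .
\]
\end{lemma}
\begin{proof}
Fix $x$ and let $\mathcal A=\{j\le H:S_j<1\}$. The summands of $R_i$ with $j\notin\mathcal A$ vanish at $x$, together with all their derivatives. We claim that
\begin{equation}\label{eq:pack}
\sum_{j\in\mathcal A:\ l\in W_j}s_{j-1}\le2\qquad\text{for every }l .
\end{equation}
Indeed, if $j_0$ is the smallest index in this sum, every other index $j$ has $j-1\in W_{j_0}$. The sum is therefore at most $1+S_{j_0}<2$.

If $j\in\mathcal A$, then $s_l<1$ for all $l\in W_j$. By \eqref{eq:w}, \eqref{eq:pack} and Lemma~\ref{lem:mean},
\[
\sum_{j\in\mathcal A}s_{j-1}w_j^2\le\frac4T\sum_{j\in\mathcal A}s_{j-1}\sum_{l\in W_j}w_l^2\le\frac8T\sum_{l:\,s_l<1}w_l^2\le\frac{256}Tf(x).
\]
Since $|(z_{ij}-u_j)^T\psi|\le24\sqrt M$, the first bound follows.

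For the second, \eqref{eq:self} gives $\|\nabla_ys_l\|^2\le Cs_l$. Different gates depend on different blocks, so $\|\nabla_yS_j\|^2\le CS_j$ and $\|\nabla^2_yS_j\|\le C$. For $j\in\mathcal A$, the function $\chi(S_j)(z_{ij}-u_j)^T\psi(y_j)$ and its first two derivatives in $y$ are thus bounded by $C\sqrt M$ at the given point. This function depends only on the blocks in $W_j$. Let $\xi=(\xi_1,\dots,\xi_J)$ be a direction in the variable $x$, and put $\xi_0=0$ and $X_j^2=\sum_{l\in W_j}\|\xi_l\|^2$. The product rule and \eqref{eq:w} give
\begin{align*}
|\xi^T\nabla^2R_i(x)\xi|&\le C\sqrt M\sum_{j\in\mathcal A}\big(\|\xi_{j-1}\|^2+2\sqrt{s_{j-1}}\,\|\xi_{j-1}\|X_j+s_{j-1}X_j^2\big)\\
&\le2C\sqrt M\sum_{j\in\mathcal A}\big(\|\xi_{j-1}\|^2+s_{j-1}X_j^2\big)\le6C\sqrt M\,\|\xi\|^2,
\end{align*}
where the last step uses \eqref{eq:pack}.

Finally, let $C_1$ be the constant in the first bound and $\Gamma=R_i+C_1\sqrt Mf/T$. Then $\Gamma$ is $C\sqrt M$-smooth and $0\le\Gamma\le2C_1\sqrt Mf/T$. By \eqref{eq:self} and Lemma~\ref{lem:mean}, $\|\nabla\Gamma\|^2\le CMf/T\le CM\|\nabla f\|^2$. The third bound follows from the triangle inequality.
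\end{proof}

We next show that each link of the chain costs about $M/2$ calls.

\begin{lemma}\label{lem:info}
Let $q=\lceil M/2\rceil$ and $D=5HqJM$, and draw the labels independently and uniformly. If an algorithm makes fewer than $Hq$ calls, then with probability at least $4/5$ its output $\hat x$ satisfies
\[
f(\hat x)\ge(1-e^{-1})(1-1/T)^Hf(0).
\]
\end{lemma}
\begin{proof}
Condition on the internal randomness of the algorithm. We may assume that it makes exactly $Hq-1$ calls, and we count its output as one more query. Divide the queries into $H$ consecutive stages of $q$ queries each.

Let $f_i^{[t]}$ be given by \eqref{eq:hardf}--\eqref{eq:hardfi} with $s_l$ replaced by $0$ for all $l\ge t$. Its summands with $j>t$ equal $w_j^2(\frac12\|y_j\|^2+\frac{17}2)$. In the summand $j=t$ the vector $u_t$ cancels, leaving
\[
w_t^2\Big(\tfrac12\|y_t\|^2+\tfrac12+8(1-s_{t-1})-s_{t-1}z_{it}^T\psi(y_t)\Big).
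\]
So $f_i^{[t]}$ depends only on the labels of the blocks $j<t$ and on $\ell_{th}$, where $h$ is the class of $i$.

Consider the truncated run in which the calls of stage $t$ are answered using $f_i^{[t]}$. We expose all labels of the blocks $j<t$ when stage $t$ begins, and we expose $\ell_{th}$ after a call of that stage to class $h$. Each query is determined by the labels exposed before it. Given these, the other labels are independent and uniform.

Say that a query \emph{hits} an unexposed label $\ell_{jh}$ if the projection of $y_j$ onto the span of $\mathbf e_{h,1},\dots,\mathbf e_{h,D}$ is at distance less than $1/\sqrt{2M}$ from $\mathbf e_{h,\ell_{jh}}/\sqrt M$. The $D$ candidate vectors are $\sqrt{2/M}$ apart, so this holds for at most one value of the label. The probability that any hit occurs is therefore at most $Hq\cdot JM/D=1/5$.

Suppose that no hit occurs. At a query of stage $t$, every block $l\ge t$ has at least $M-(q-1)>M/2$ unexposed labels, so $\|y_l-u_l\|^2>\frac14$. Hence $f_i=f_i^{[t]}$ near the query point, and by induction the true run coincides with the truncated one. At the output, $s_l=0$ for $l\ge H$, so
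\[
f(\hat x)\ge\frac{17}2\sum_{j=H+1}^{H+T}w_j^2\ge\frac{17}2\,T(1-e^{-1})(1-1/T)^H .
\]
Since $f(0)\le\frac{17}2T$, the lemma follows.
\end{proof}

\begin{theorem}\label{th:lower}
There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa=\Lm/\mu\ge\kappa_0$, $1\le\rho\le\kappa$, $N\ge1$ and $0<\epsilon\le1/4$. There is a dimension $n$, polynomial in $\kappa$ and $\log(1/\epsilon)$, such that every randomized algorithm making at most
\[
c\,\kappa\sqrt{\min\{\rho,N\}}\,\log(1/\epsilon)
\]
calls fails on some problem in $\R^n$ that satisfies Assumption~\ref{ass:f} with these constants. Namely, with $x^0=0$, its output satisfies $\Delta(\hat x)>\frac54\epsilon\Delta(x^0)$ with probability at least $4/5$. In particular, $\E\Delta(\hat x)>\epsilon\Delta(x^0)$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:mean} and~\ref{lem:pert}, there is an absolute $C_0\ge4$ such that the following hold whenever $T\ge C_0\sqrt M$:
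\begin{itemize}
\item $0\le f_i\le2f$, so the unique minimizer of $f$ minimizes every term;
\item each $f_i$ is $C_0\sqrt M$-smooth, and $f$ is PL with constant $1/(C_0T)$;
\item the SGC holds with constant $C_0M$, and with constant $1$ if $M=1$, since then $R_i=0$.
\end{itemize}
Set $\kappa_0=2C_0^3$, $\bar\rho=\min\{\rho,N\}$ and
\[
M=\max\Big\{1,\Big\lfloor\frac{\bar\rho}{\kappa_0}\Big\rfloor\Big\},\qquad T=\Big\lfloor\frac\kappa{C_0^2\sqrt M}\Big\rfloor,\qquad H=\Big\lfloor\frac T4\log\frac1\epsilon\Big\rfloor,
\]
with $q$ and $D$ as in Lemma~\ref{lem:info} and $n=JMD$. Then $\bar\rho/(2\kappa_0)\le M\le\min\{N,\kappa/\kappa_0\}$. It follows that $T\ge\kappa/(2C_0^2\sqrt M)\ge C_0\sqrt M\ge4$ and $H\ge\max\{1,\frac T8\log\frac1\epsilon\}$.

Multiply all terms by $\Lm/(C_0\sqrt M)$. They become $\Lm$-smooth, and the PL constant becomes $\Lm/(C_0^2\sqrt MT)\ge\mu$. The SGC holds with constant $\rho$, because $C_0M\le\rho$ when $M\ge2$. So Assumption~\ref{ass:f} holds for every choice of the labels. Moreover
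\[
Hq\ge\frac{TM}{16}\log\frac1\epsilon\ge\frac{\kappa\sqrt{\bar\rho}}{32C_0^2\sqrt{2\kappa_0}}\log\frac1\epsilon,
\]
so Lemma~\ref{lem:info} applies if $c$ is small enough. By averaging, for some fixed labels its conclusion holds with probability at least $4/5$ over the randomness of the algorithm. Finally, $(1-1/T)^H\ge e^{-2H/T}\ge\sqrt\epsilon\ge2\epsilon$ and $2(1-e^{-1})>\frac54$.
\end{proof}

For $N\ge\rho$, Theorem~\ref{th:lower} matches Corollary~\ref{cor:cost} in $\kappa$, $\rho$ and $\epsilon$ simultaneously. For $N<\rho$ it matches the bound for PAGE recalled in Section~\ref{sec:prelim}, since then $N\le\kappa$. For $\kappa\ge\kappa_0$, the oracle complexity of the class is therefore
\[
\Theta\Big(\kappa\sqrt{\min\{\rho,N\}}\,\log(1/\epsilon)\Big).
\]
When only smoothness, interpolation and the PL condition are prescribed and $N\ge\kappa$, this is $\Theta(\kappa^{3/2}\log(1/\epsilon))$.

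\begin{remark}
Optimality refers to $\Lm$, $\mu$ and $\rho$, the problem constants that appear in the rate of \cite{lp}. If $f$ is also known to be much smoother than its terms, with $L\ll\Lm/\sqrt\rho$, the SGD bound $\rho L/\mu$ is smaller.
\end{remark}

\section{Conclusions}\label{sec:conc}

We have shown that, after a linear correction of the sampled function, the gradient-related test is the only property of the directions needed for linear convergence on interpolating PL problems. The result holds for every condition number and, with a fresh search and a suitable batch size, for every bound on the trial step. The complexity $\mathcal O(\sqrt\rho\,\kappa\log(1/\epsilon))$ is optimal for large sums. Up to an additive term, it is also reached with high probability without knowing any problem constant.

Several questions remain. Our numerical constants are conservative, and we have not tested the method on learning tasks. Our hard instances have large dimension, so better rates may be possible when $n$ is small. It would also be useful to adapt $\beta$ and $b$ within a single run, and to extend the analysis to nonmonotone searches.

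\end{document}
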